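# No Conjugate Gradient Method with Nonnegative Parameters Attains the Accelerated Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration $x_{k+1}=x_k+\alpha_kd_k$, $d_k=-g_k+\beta_kd_{k-1}$ with $\alpha_k\ge0$ and $\beta_k\ge0$. We prove that no formula for $\beta_k$ and no line search gives it the optimal rate $O(k^{-2})$ on smooth convex functions in unrestricted dimension. There is a constant $\delta>0$ with the following properties. For every large $N$, one normalized function forces an error of at least $N^{\delta-2}$ on every run of $N$ iterates that stays in the initial level set. A second function forces an error of at least $N^\delta k^{-2}$ at some $k\le N$, with no level set condition. The parameters may be adaptive, random, or chosen with full knowledge of the function. We obtain $\delta=1/15000$, which is not optimized.

**Keywords:** Unconstrained Optimization, Conjugate Gradient Method, Line Search, Heavy-Ball Method, Complexity Lower Bound

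## 1. Introduction

This paper asks how much can be gained by redesigning the two free ingredients of a nonlinear conjugate gradient method: its formula and its line search.

The problem is $\min_{x\in\mathbb R^n}f(x)$, where $f$ is convex, attains its minimum, and has a Lipschitz gradient $g$. With $g_k=g(x_k)$, the methods are

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$

Liu and Zheng [1] use both freedoms. They combine the Liu-Storey formula [2] with a scaling of Wei-Yao-Liu type [3],

$$\beta_k^{\rm VLS}=-\frac{g_k^{\rm T}(g_k-t_kg_{k-1})}{d_{k-1}^{\rm T}g_{k-1}},\qquad t_k=\frac{\|g_k\|}{\|g_{k-1}\|},$$

which is nonnegative when $d_{k-1}$ is a descent direction. Their steplength comes from the Grippo-Lucidi search [4]. This search looks ahead: it accepts a trial step only if the next direction gives sufficient descent. They prove global convergence. Their method satisfies

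$$\alpha_k\ge0,\qquad\beta_k\ge0.\tag{1.3}$$

So do the Fletcher-Reeves, PRP+ and Wei-Yao-Liu methods with nonnegative steps, their restarted versions, gradient descent, and the heavy-ball method.

On quadratics, (1.1)–(1.3) contains linear conjugate gradients, which has the optimal rate $O(k^{-2})$. Nesterov's method [5] has this rate on all smooth convex functions, and its steps differ from (1.2) only by a multiple of $g_{k-1}$. Karimi and Vavasis [6] obtain the rate by mixing accelerated gradient steps into a conjugate gradient method. Could a good enough formula and line search attain it without leaving (1.1)–(1.3)?

The earlier negative results known to us restrict how the parameters are chosen.

- **Exact searches.** On strongly convex functions, [7] gives slow examples for the Fletcher-Reeves and Polak-Ribière-Polyak methods. The paper [8] shows that exact minimization over the plane of the gradient and the last step is not accelerated.
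- **Constant parameters.** The heavy-ball method is not accelerated [9].
- **Schedules fixed in advance.** For $\beta_k=0$, lower bounds were developed in [10–12]. The closest result treats predetermined heavy-ball schedules [13]. In these results the hard function depends on the schedule.

Such bounds need not survive adaptation or randomization. Adaptive steps beat the optimal predetermined rate of gradient descent [14], and random heavy-ball schedules reach $O(k^{-3/2})$ in expectation [15]. (References [13] and [15] are quoted from memory; no proof depends on them.)

We answer the question negatively. Theorem 4.1 gives a polynomial gap, and its hard functions are chosen *before* the parameters. It therefore covers every formula, restart rule and line search obeying (1.3), however many evaluations the search uses.

The proof reads (1.1)–(1.2) as the motion of a particle that receives discrete impulses. A fast method must keep its momentum through a long stretch of the run. During that stretch, a particle bouncing between randomly placed walls gains energy, and this eventually makes $f$ large. The mechanical tools are classical: Stieltjes strings [16], Borůvka's formula for consecutive zeros [17], and the Fermi-Ulam picture of acceleration [18].

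Section 2 constructs the test functions. Section 3 describes the motion, and Section 4 proves the lower bound.

## 2. Construction of the Test Functions

Throughout, $N$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants. Put

$$B=\lfloor N^{1/14000}\rfloor,\quad\varepsilon=\frac BN,\quad R=\frac{N^2}B,\quad T=\frac N{4B^2},$$

$$D=B^{14},\quad K=B^{30},\quad J=K^{57},\quad b=\frac1{10\sqrt J},\quad\eta=J^3 .$$

Then $J^8\le T$. Let

$$H(r)=\int_0^{\max(r,0)}\min(\varepsilon,v)\,dv .$$

We use four kinds of blocks. Each is convex, has a 2-Lipschitz gradient, and has minimum value $0$ at the origin.

**1) Slope block.** This is $H(-t)$, started at $t=-2N$.

**2) Quadratic block.** Let $\lambda_j,w_j$ be the nodes and weights of the $N$-point Gauss-Legendre rule on $[0,1]$. The block is $\frac12\sum\lambda_jv_j^2$, started at $v_j=(\gamma w_j/\lambda_j)^{1/2}$, where $\gamma=1$ or $\gamma=N^2/B$.

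On the function $\lambda v^2/2$, the iteration gives $v_k=P_k(\lambda)v_1$ for a polynomial $P_k$ of degree less than $k$. So for $k\le N$ the value of the block is $\frac\gamma2\|P_k\|^2$, with the norm of $L^2[0,1]$.

**3) Box block.** Draw the following independently and uniformly:

- $i\in\{0,\dots,B^2-1\}$, $b_0\in[0.01,0.02]$ and $\theta_0\in[0,T]$;
- powers of two $\lambda\in[N^{-2},1]$ and $\Theta\in[1,N^4]$;
- $c/\Theta\in[-\frac12,\frac12]$.

Set

$$\mathcal C=\{(t,u):\ t-b_0u\le\theta_0,\ |u-c|\le\Theta\},\qquad\phi=H(-t)+\tfrac\lambda2\operatorname{dist}(\cdot,\mathcal C)^2 .$$

The start is $t=-(N/2+2iT+1)$, $u=0$.

**4) Bouncing block.** Draw $i$ and $b_0$ as above, together with independent uniform $\theta_0\in[T/8,T/4]$, $\lambda\in[\frac12,1]$ and $\xi_1,\dots,\xi_J\in[0,1]$. Put $\Theta=J^6$ and $\theta_j=\Theta+(j+\xi_j)\eta$ for $j\ge1$. With $y\in\mathbb R^J$, set

$$\mathcal C=\{(t,u,y):\ t-b_0u\le\theta_0,\ \ (-1)^{j-1}u-by_j\le\theta_j\ \ (1\le j\le J)\},$$

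$$\phi=H(-t)+\tfrac\lambda2\operatorname{dist}(\cdot,\mathcal C)^2+H(\|y\|-T).$$

The start is as in 3), with $y=0$. The constraint containing $\theta_j$ is called wall $j$.

Given parameters $(\alpha_k,\beta_k)$, every block can be run separately with those same parameters.

**Lemma 2.1.** For both values of $\gamma$ there is a convex function $f_\gamma$ on some $\mathbb R^n$ with a 2-Lipschitz gradient and minimum $f_\gamma(0)=0$. There is also a start with $\|x_1\|\le3N$, and $f_1(x_1)\le5B$. For all parameters the following hold.

a) For $k\le N$, $f_\gamma(x_k)$ is at least the value of the slope block, and at least $\frac\gamma2\|P_k\|^2$.

b) Suppose $f_\gamma((1-r)x_k+rx_{k+1})\le B^4/2$, where $k<N$ and $r\in[0,1]$. Then each of the blocks 3) and 4), at the corresponding point of its own run, satisfies

$$\Pr(\phi\ge Y)\le B^4/Y\qquad(0<Y\le N).\tag{2.1}$$

**Proof.** Let $\omega$ denote the random data of block 3) or 4). The events in (2.1), indexed by the parameters and by $k,r,Y$, form a semialgebraic family of sets of $\omega$. Such a family has finite Vapnik-Chervonenkis dimension [19]. By the uniform law of large numbers for such families [20], there is a sample $\omega_1,\dots,\omega_q$ whose frequencies approximate all these probabilities within $1/N$.

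Represent the block by $q^{-1}\sum_j\phi_{\omega_j}(\sqrt q\,x^{(j)})$. Each $\sqrt q\,x^{(j)}$ then follows the run on $\phi_{\omega_j}$. Let $f_\gamma$ be the sum, in separate variables, of these two averages and of blocks 1) and 2). Part a) is immediate, and b) follows from Markov's inequality for the sample.

It remains to bound the start of block 2). Let $\mathcal L$ be the Legendre polynomial of degree $N$ on $[0,1]$, normalized by $\mathcal L(0)=1$. Since $|\mathcal L|\le1$ and $|\mathcal L'|\le2N^2$,

$$\sum_j\frac{w_j}{\lambda_j}=\int_0^1\frac{1-\mathcal L(\lambda)}\lambda\,d\lambda\le2+4\ln N\le B .$$

Hence $\|x_1\|^2\le7N^2$, and $f_1(x_1)\le4B+\frac12$. ∎

## 3. The Iteration as a Motion

Suppose that all $\alpha_k$ and $\beta_k$ are positive. Choose any $m_1>0$ and put

$$m_k=m_{k-1}/\beta_k,\qquad\tau_1=0,\qquad\tau_{k+1}=\tau_k+\alpha_k/m_k .$$

Then $m_kd_k=m_{k-1}d_{k-1}-m_kg_k$. So the polygonal path with $x(\tau_k)=x_k$ starts from rest and solves

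$$x''=-g(x)\,m,\tag{3.1}$$

where $m$ is the measure with an atom of mass $m_k$ at each $\tau_k$, $k<N$. Changing $m_1$ only changes the unit of time.

Write $M(\tau)=m([0,\tau])$ and $S(\tau)=\int_0^\tau M$. A unit force moves a particle by $S(\tau)$, so $P_k'(0)=-S(\tau_k)$.

For $\lambda>0$ and a time $\tau$, let $z$ solve

$$z''=-\lambda z\,m,\qquad z(\tau)=0,\quad z'(\tau)=1 .$$

Let $F=F(\tau)$ be its next zero, when there is one, and let $e=e(\tau)=-z'(F)>0$. Thus $F$ is the end of a bounce that begins at $\tau$, and $e$ is its restitution factor.

**Lemma 3.1.**

a) On $[\tau,F]$ we have $0\le z(r)\le r-\tau$. Also $1+e=\lambda\int_\tau^Fz\,dm$.

b) If $\tau+4s\le\tau_N$ and $m([\tau+s,\tau+3s])\ge4/(\lambda s)$, then $F\le\tau+4s$.

c) $F$ is continuous and piecewise smooth in $(\tau,\lambda)$, with

$$\partial_\tau F=e^{-2},\qquad\partial_\lambda F=-\frac1{\lambda e^2}\int_\tau^Fz'^2 .$$

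d) On an interval whose image under $F$ contains no atom, $e''=-\lambda e\,m$.

**Proof.** a) The function $z$ is concave while it is positive, and its slope falls from $1$ to $-e$.

b) Suppose $z>0$ on $(\tau,\tau+4s]$. By concavity, $z(\tau+s)$ and $z(\tau+3s)$ differ by a factor of at most 3. Let $Z$ be the smaller of them. The slope falls across $[\tau+s,\tau+3s]$ by less than $(z(\tau+s)+z(\tau+3s))/s\le4Z/s$. But it falls by at least $\lambda Z\,m([\tau+s,\tau+3s])$, a contradiction.

c) Zeros of $z$ are simple. The Wronskian of $z$ and $\partial_\tau z$ is constant, which gives $e\,\partial_\tau z(F)=1$. For $\dot z=\partial_\lambda z$ we have $(z\dot z'-z'\dot z)'=-z^2m$, which gives

$$e\,\dot z(F)=-\int z^2dm=-\lambda^{-1}\int z'^2 .$$

Now differentiate $z(F)=0$.

d) Let $\zeta$ solve the same equation as $z$ and equal $1$ on the atom-free gap containing the image. The Wronskian $z'\zeta-z\zeta'$ equals $\zeta(\tau)$ at $\tau$ and $-e(\tau)$ at $F$. Hence $e=-\zeta$. ∎

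**Lemma 3.2.** Let $\mathcal W=\{(v,w):v-aw\le\theta\}$, and let a point move by (3.1) under $\frac\lambda2\operatorname{dist}(\cdot,\mathcal W)^2$. Suppose it reaches the boundary at time $\tau$ with velocity $(p,0)$, $p>0$. While $z(r)>0$, its distance from $\mathcal W$ is $pz(r)/\sqrt{1+a^2}$, and its nearest point in $\mathcal W$ moves with velocity $p(a^2,a)/(1+a^2)$. It leaves the wall at time $F(\tau)$ with velocity

$$\frac p{1+a^2}\bigl(a^2-e,\ a(1+e)\bigr).$$

The same holds for a polyhedron having this wall, provided that the nearest point satisfies the other constraints.

**Proof.** The tangential velocity is constant. The normal coordinate solves the equation of $z$. ∎

## 4. Lower Bound for the Methods

We show that positive parameters cannot satisfy the following assumption.

**Assumption (H):**

1) $S(\tau_N)\ge R$.

2) $\|P_N\|\le N$.

3) $f_\gamma(x(\tau))\le B^4/2$ whenever $R/2\le S(\tau)\le R$.

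We use classical inequalities for a polynomial $P$ of degree less than $k$. With maxima over $[0,1]$ and $a\ge0$,

$$\max|P|\le k\|P\|,\qquad|P'(0)|\le2k^2\max|P|,\qquad|P(-a)|\le e^{2k\sqrt a}\max|P|.\tag{4.1}$$

The first lemma finds a stretch in which momentum is kept.

**Lemma 4.1.** Under (H), there are an index $i_0$, an origin of time and a unit of time with the following properties. In blocks 3) and 4) with $i=i_0$, we have $t(\tau)=\tau$ for $0\le\tau\le\theta_0$. The bound (2.1) holds throughout $[0,T]$. Moreover,

$$\varepsilon\,m([0,T])\le0.01 .\tag{4.2}$$

In particular, $[0,T]$ has mass at most $BT$ and contains at most $N=4B^2T$ atoms.

**Proof.** Put $\Lambda=R/(2B^2)$, and define $a_i$ by $S(a_i)=R/2+i\Lambda$ for $0\le i\le B^2$.

Suppose that $M(a_{i+1})>1.01M(a_i)$ for every $i$. Let $v$ solve $v''=\Lambda^{-1}v\,m$ from rest at $v=1$. It is increasing, and for $\tau\ge a_{i+1}$,

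$$v'(\tau)\ge\Lambda^{-1}v(a_i)\bigl(M(\tau)-M(a_i)\bigr)\ge\frac{v(a_i)M(\tau)}{101\Lambda}.$$

Hence $v(a_{i+2})\ge\frac{102}{101}v(a_i)$, and $P_N(-1/\Lambda)\ge(\frac{102}{101})^{\lfloor B^2/2\rfloor}$. But (4.1) gives $P_N(-1/\Lambda)\le N^2\exp(\sqrt8B^{3/2})$. This is a contradiction, so $M(a_{i_0+1})\le1.01M(a_{i_0})$ for some $i_0$.

Take $i=i_0$ and ignore the walls. Since $\varepsilon\Lambda=2T$, the coordinate $t$ is at $-1$ at time $a_{i_0}$. Its speed afterwards is at least $\varepsilon M(a_{i_0})$. So it advances by at least $2T/1.01>T+1$ before time $a_{i_0+1}$.

Once $t\ge0$ its speed is constant. Take the crossing of $t=0$ as the origin of time, and choose the unit so that this speed is $1$. Then $\varepsilon M(a_{i_0})\le1$, which gives (4.2). The bound (2.1) follows from (H) and Lemma 2.1. ∎

From now on we condition on $i=i_0$. This replaces $B^4$ by $B^6$ in (2.1). In the box block, conditioning also on $\lambda$ and $\Theta$ replaces it by $B^7$.

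**Lemma 4.2.** Assume (H). In block 3) or 4), suppose that $e(\theta_0)\ge\frac14$ and $F(\theta_0)\le\min(\theta_0+4\Theta,T)$. After the bounce at wall 0, $u$ moves with speed

$$p_1=\frac{b_0(1+e(\theta_0))}{1+b_0^2}\ge0.01\tag{4.3}$$

at least until it reaches $\Theta/2$. From then until time $T$, wall 0 is strictly satisfied at all points that have the current value of $t$ and $|u|\le3\Theta$.

**Proof.** Lemma 3.2 applies, because $t\ge\theta_0\ge0$ during the bounce and the nearest point has $0\le u\le0.08\Theta$.

Afterwards the walls can only push $t$ to the left. By (4.2), the term $H(-t)$ changes $t'$ by at most $0.01$. Therefore

$$\frac{-t'}{p_1}\ge\frac{e-0.011}{0.02(1+e)}>9 .$$

So $t\le\theta_0-2\Theta$ once $u$ has reached $\Theta/2$. ∎

The next lemma shows that the mass is spread out.

**Lemma 4.3.** Under (H), every interval of length $D/2$ in $[T/8,T]$ has mass at least $1$. Consequently,

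$$F(\tau)\le\tau+D\qquad\text{for }\tfrac12\le\lambda\le1,\quad T/8\le\tau\le T-D.\tag{4.4}$$

**Proof.** Put

$$h_0=T/B^2,\qquad h_{\nu+1}=2\cdot10^4h_\nu/B,\qquad\rho_\nu=10^{-10\nu}B^{-11},\qquad T_\nu=\nu T/B .$$

Stop at the first $\nu$ with $h_\nu<B^8$. This index is bounded by an absolute constant, so always $\rho_\nu\ge B^{-12}$ and $T_\nu\le T/8$. We prove by induction:

$(*_\nu)$ Every interval of length $h_\nu$ in $[T_\nu,T]$ has mass at least $\rho_\nu h_\nu$.

The last of these statements implies the first assertion. Lemma 3.1 b) then gives (4.4).

*The case $\nu=0$.* Suppose that $[a,a+h_0]$ has mass less than $\rho_0h_0$. Consider box blocks with the largest $\Theta$ and with $\frac14<\lambda\rho_0h_0^2\le\frac12$.

If $\theta_0\in[a,a+h_0/2]$, then $z'\ge\frac12$ up to time $a+h_0$. So $\phi\ge1/(200\rho_0)$ at that time. This event has probability $1/(2B^2)$, whereas (2.1) allows at most $200B^{-4}$.

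*The induction step.* Write $h=h_\nu$, $\rho=\rho_\nu$, $s=h/B$ and $h'=h_{\nu+1}=2\cdot10^4s$. Choose the power of two $\lambda$ with $4\le\lambda\rho s^2<8$.

By $(*_\nu)$, each interval of length $h$ in $[T_\nu,T_{\nu+1}]$ contains an interval $[a,a+s]$ of mass at least $\rho s$. For $\tau\in[a-2s,a-s]$, Lemma 3.1 b) gives $F(\tau)\le\tau+4s$. By Lemma 3.1 c), the integral of $e^{-2}$ over these $\tau$ is at most $5s$. So $e\ge\frac14$ on at least half of them.

Use every second interval of length $h$, away from the two ends. We obtain a set of times $\tau\in[T_\nu,T_{\nu+1}-4s]$, of measure at least $T/(6B^2)$, on which $F\le\tau+4s$ and $e\ge\frac14$. Lemma 3.1 a) gives $1+e\le N^2$. Hence, for some power of two $G\ge1$, a subset $\mathcal G$ of measure at least $T/B^3$ has $G\le1+e<2G$. Choose $\Theta\in[Gs,2Gs)$.

Fix $\theta_0\in\mathcal G$ and put $w=u-c$. At time $\theta_0+4s$ the bounce is over, and $0\le u\le4sp_1<\Theta/2$. By (4.3) and the randomness of $b_0$ and $c$, the pair $(w,w')$ then has density at most $102/(G\Theta)$. By Lemma 4.2, from that time on

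$$w''=-\lambda\operatorname{sgn}(w)\,(|w|-\Theta)_+\,m .$$

This motion is a composition of shears of the $(w,w')$ plane, so it preserves the density bound.

Suppose now that an interval $[a',a'+h']\subset[T_{\nu+1},T]$ has mass at most $1/(2\lambda h')$. Take two solutions with the same $w(a')$ whose velocities differ by $v>0$. Their difference keeps a slope in $[v/2,v]$, so it is at least $vh'/2$ at time $a'+h'$. Thus the states with $|w|\le2\Theta$ at both ends have area at most $32\Theta^2/h'$. Their probability is at most

$$\frac{32\cdot102\,\Theta}{Gh'}<\frac12 .$$

Average over $\theta_0$. At one of the two ends, with probability at least $1/(4B^3)$,

$$\phi\ge\lambda\Theta^2/2\ge2/\rho\ge B^{11}.$$

But (2.1) allows probability at most $B^{-4}$. So every such interval has mass greater than $1/(2\lambda h')\ge10^{-10}\rho h'$. This is $(*_{\nu+1})$. ∎

Next we use the discreteness of $m$ to show that bounces are not perfectly elastic. Cover $[T/8,T/2]$ by consecutive half-open *cells* of length $D$, starting at $T/8$. For a given $\lambda$, call a cell $I$ *good* if

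$$\int_I(1/e-1)^2\,d\tau\ge K^{-55}D .$$

**Lemma 4.4.** Assume (H), and let $\lambda$ be uniform on $[\frac12,1]$. The expected total length of the cells that are not good is at most $T/(BK^2)$.

**Proof.** Put $A=K^3$ and $s=K^{-16}$. Call a cell *regular* if its union with the next cell has mass at most $A$ and at most $A$ atoms. By Lemma 4.1, the other cells have total length at most $10B^2DT/A=10B^{-74}T$.

By Lemma 4.3, the middle half of a regular cell contains an atom $\tau_*$ of mass at least $1/A$. For the bounce beginning at $\tau_*$ we have $e\le DA$, and $z'\ge\frac12$ during a time $1/(2A)$. Lemma 3.1 c) therefore gives

$$-\partial_\lambda F(\tau_*)\ge\frac1{8A^3D^2}.$$

Hence $F(\tau_*)$ is within $6s$ of an atom with probability at most $192A^4D^2s=192B^{-92}$. Since $BK^2=B^{61}$, it suffices to show that the cell is good for all other $\lambda$.

Let $U=[\tau_*-s,\tau_*+s]$ and $\kappa=s/(50A)$. Suppose that

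$$\int_U(1/e-1)^2<\kappa^2s/16 .\tag{4.5}$$

Then $|F(U)|=\int_Ue^{-2}\le6s$, so $F(U)$ contains no atom. By Lemma 3.1 d), $e$ is concave on $U$, and its slope falls at $\tau_*$ by at least $e(\tau_*)/(2A)$. Thus $\Sigma(r)=e(\tau_*-r)+e(\tau_*+r)$ decreases at least at that rate on $[0,s]$.

By (4.5), there are $r_1\in[0,s/4]$ and $r_2\in[3s/4,s]$ such that $|1/e-1|\le\kappa$ at the four points $\tau_*\pm r_1$, $\tau_*\pm r_2$. At these points $|e-1|\le2\kappa$. Also $e(\tau_*)\ge\Sigma(r_1)/2\ge\frac23$. Consequently

$$8\kappa\ge\Sigma(r_1)-\Sigma(r_2)\ge\frac s{6A},$$

which is false. So (4.5) fails, and $\kappa^2s/16=K^{-54}/40000\ge K^{-55}D$. ∎

**Lemma 4.5.** No positive parameters satisfy Assumption (H).

**Proof.** Assume (H), and consider the bouncing block with $i=i_0$.

*Step 1: the sequence of bounces.* Let $\sigma_0=\theta_0$. For $j\ge1$, let $\sigma_j$ and $p_j$ be the time and the speed at which $u$ reaches wall $j$, and write $e_j=e(\sigma_j)$. Lemma 3.2 gives

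$$p_{j+1}=p_j\frac{e_j-b^2}{1+b^2}\quad(j\ge1),\qquad\sigma_{j+1}=F(\sigma_j)+\frac{\Delta_j}{p_{j+1}}\quad(j\ge0).\tag{4.6}$$

The distances flown are

$$\Delta_0=\theta_1-r_0,\qquad\Delta_j=\theta_j+r_j+\theta_{j+1},$$

where $r_j$ is the displacement of $u$ during bounce $j$. Thus $0\le r_0\le D$ and $0\le r_j\le b^2p_jD$. After bounce $j$, the coordinate $y_j$ has velocity $b(p_j+p_{j+1})$.

We justify this description on the following decreasing events. Let $\mathcal A_1=\{\frac14\le e_0\le K\}$. Let $\mathcal A_{j+1}$ be the part of $\mathcal A_j$ on which

$$\text{(i) }\ b^2\sum_{l=1}^j\frac1{e_l}\le\frac12,\qquad\text{(ii) }\ p_{j+1}\ge10^{-4},\qquad\text{(iii) }\ b^2\sum_{l=1}^j(p_l+p_{l+1})^2\le K^2 .$$

On $\mathcal A_j$, the description is valid through bounce $j$, by induction and the following observations.

- By (4.4) and (ii), the bounces take total time at most $10^5J\Theta$. They all end before $T/2$.
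- By (iii), $p_j\le K/b$, so $r_j\le1$. Unused walls on the same side are at least $\eta$ farther away. They are therefore satisfied by the nearest point of Lemma 3.2.
- A used wall $l$ recedes at speed at least $b^2p_{l+1}$, and the next flight lasts at least $2\Theta/p_{l+1}$. During that flight the wall moves by at least $2b^2\Theta>(J+2)\eta$. It then lies beyond all later bounces on its side.
- Wall 0 is inactive by Lemma 4.2.
- We have $\|y\|\le10^5KJ\Theta+KD<T$, so $H(\|y\|-T)$ exerts no force.

Let $\mathcal F_j$ be generated by $\lambda,\theta_0,b_0,\xi_1,\dots,\xi_{j-1}$. Both $\mathcal A_j$ and $p_j$ are $\mathcal F_j$-measurable. On $\mathcal A_j$, given $\mathcal F_j$, the time $\sigma_j$ is uniform on an interval $W_j$ of length $\eta/p_j\ge D/b^2$.

*Step 2: the reciprocal speed.* By Lemma 3.1 c) and (4.4), on $\mathcal A_j$,

$$\mathbb E[e_j^{-2}\mid\mathcal F_j]=\frac{|F(W_j)|}{|W_j|}\le1+b^2 .$$

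Put $v_j=\mathbb E[(1/e_j-1)^2\mid\mathcal F_j]$. Expanding the square gives

$$\mathbb E[1/e_j\mid\mathcal F_j]\le1+\frac{b^2}2-\frac{v_j}2 .\tag{4.7}$$

Let $X_1=\mathbf 1_{\mathcal A_1}/p_1\le100$. Let $X_{j+1}=1/p_{j+1}$ where $\mathcal A_j$ and (i) hold, and $X_{j+1}=0$ elsewhere. Condition (i) implies $e_j\ge2b^2$, and hence

$$\frac{p_j}{p_{j+1}}\le(1+b^2)\Bigl(\frac1{e_j}+\frac{2b^2}{e_j^2}\Bigr).$$

Therefore

$$\mathbb E[X_{j+1}\mid\mathcal F_j]\le\mathbf 1_{\mathcal A_j}X_j\bigl(1+4b^2-v_j/2\bigr).$$

So $(1+4b^2)^{-j}X_j$ is a nonnegative supermartingale. Since $b^2J=0.01$, we have $\mathbb EX_j\le105$. Summing over $j$ yields

$$\sum_{j=1}^J\mathbb E\bigl[\mathbf 1_{\mathcal A_j}v_j/p_j\bigr]\le210 .\tag{4.8}$$

*Step 3: most copies complete all bounces.* We bound each way of leaving the events $\mathcal A_j$.

We have $\mathbb Ee_0^{-2}\le1+8D/T$. Lemmas 3.1 a) and 4.1 give $\mathbb Ee_0\le8BD^2$. So $\mathcal A_1$ fails with probability at most $0.07+8/B$.

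By (4.7) and Markov's inequality, the probability of leaving through (i) is at most $0.03$. By the maximal inequality for the supermartingale, the probability of leaving through (ii) while (i) holds is at most $0.02$.

Suppose a copy leaves through (iii). At the end of that bounce, before time $T/2$, the vectors $y$ and $y'$ have nonnegative entries and $\|y'\|>K$. Whatever happens later, the walls can only increase the entries of $y'$. By (4.2), the term $H(\|y\|-T)$ changes $y'$ by at most $0.01$ in norm. Hence $\|y(T)\|\ge(K-0.01)T/2$, and at time $T$

$$\phi\ge\varepsilon KT/4=K/(16B).$$

By (2.1), this has probability at most $16B^7/K$.

Thus $\Pr(\mathcal A_{J+1})\ge\frac12$. On that event $\sum_{j\le J}p_j^2\le100JK^2$, so at least three quarters of the $p_j$ are at most $20K$. Consequently

$$\sum_{j=1}^J\Pr(\mathcal A_j,\ p_j\le20K)\ge\frac{3J}8 .\tag{4.9}$$

*Step 4: the bounces cannot concentrate on few cells.* We claim that for each $\lambda$ and each measurable $\mathcal S\subset\mathbb R\times(0,\infty)$,

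$$\Pr\bigl(\mathcal A_j,\ (\sigma_j,p_j)\in\mathcal S\mid\lambda\bigr)\le\frac CT\iint_{\mathcal S}p\,dp\,d\sigma .\tag{4.10}$$

Given the earlier variables, each $\Delta_l$ is uniform on an interval of length $\eta$. So on $\mathcal A_j$, the joint density of $(\theta_0,b_0,\Delta_0,\dots,\Delta_{j-1})$ is at most $CT^{-1}\eta^{-j}$.

The alternating sum $\Delta_l-\Delta_{l-1}+\dots\pm\Delta_0$ differs from $\theta_{l+1}$ by at most $2J$. Hence $(\Delta_0,\dots,\Delta_{j-1})$ lies in a fixed set of volume $(\eta+4J)^j\le2\eta^j$.

Now fix these distances. By (4.3) and (4.6), the map $(\theta_0,b_0)\mapsto(\sigma_j,p_j)$ is a composition of injective maps of three kinds.

- The launch $(\theta_0,b_0)\mapsto(F(\theta_0),p_1)$ pulls $p\,dp\,d\sigma$ back to at least $C^{-1}d\theta_0\,db_0$, because $F'=e^{-2}$.
- A flight $(\sigma,p)\mapsto(\sigma+\Delta/p,p)$ preserves $p\,dp\,d\sigma$.
- A bounce $(\sigma,p)\mapsto\bigl(F(\sigma),p(e-b^2)/(1+b^2)\bigr)$ multiplies it by $(1-b^2/e)^2(1+b^2)^{-2}$.

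By (i), the product of the last factors is at least $1/16$. Changing variables and integrating over the distances proves (4.10).

*Step 5: the contradiction.* By (4.10) and Lemma 4.4,

$$\Pr(\mathcal A_j,\ p_j\le20K,\ \sigma_j\text{ is not in a good cell})\le C/B .$$

Together with (4.9), this gives

$$\sum_{j=1}^J\Pr(\mathcal A_j,\ p_j\le20K,\ \sigma_j\text{ is in a good cell})\ge\frac J3 .$$

At most two cells meet $W_j$ without being contained in it. So on $\mathcal A_j$,

$$v_j\ge K^{-55}\bigl(\Pr(\sigma_j\text{ is in a good cell}\mid\mathcal F_j)-2b^2\bigr).$$

The left side of (4.8) is therefore at least

$$\frac{K^{-55}}{20K}\Bigl(\frac J3-2b^2J\Bigr)\ge\frac K{100}>210 .$$

This contradicts (4.8). ∎

**Theorem 4.1.** Let $\delta=1/15000$, and let $N$ be sufficiently large. There are convex functions $f$ and $\tilde f$ on some $\mathbb R^n$, with 1-Lipschitz gradients and minimum value $0$ at the origin, each with a starting point of norm at most $1$. For **all** $\alpha_k\ge0$ and $\beta_k\ge0$, the iteration (1.1)–(1.2) satisfies the following.

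a) On $f$: if $f(x_k)\le N^\delta f(x_1)$ for all $k\le N$, then

$$f(x_k)\ge N^{\delta-2}\quad\text{for all }k\le N .$$

b) On $\tilde f$: there is a $k\le N$ with

$$\tilde f(x_k)\ge N^\delta/k^2 .$$

**Proof.** We first work with the functions $f_\gamma$. For positive parameters, note that

$$f_\gamma(x_k)<B/2\ \text{ for some }k\le N\quad\Longrightarrow\quad S(\tau_N)\ge R.\tag{4.11}$$

Indeed, if $S(\tau_N)<R$, the slope block stays at $t=-2N+\varepsilon S\le-N$. Its value there is at least $B/2$.

a) Take $\gamma=1$. Suppose that the hypothesis holds and that $f_1(x_k)<B/2$ for some $k\le N$. The hypothesis gives $f_1(x_k)<6B^2$ for all $k\le N$. These strict inequalities survive a small change of the parameters, so we may assume that all parameters are positive.

Then (4.11) gives item 1 of (H), and Lemma 2.1 a) gives item 2. Convexity along each step gives item 3. This contradicts Lemma 4.5. Hence $f_1(x_k)\ge B/2$ for all $k\le N$.

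b) Take $\gamma=N^2/B$. Suppose that $f_\gamma(x_k)<BN^2/(2k^2)$ for all $k\le N$. Again we may assume positive parameters. The case $k=N$ and (4.11) give item 1.

Lemma 2.1 a) gives $\|P_k\|\le B/k$, which includes item 2. By (4.1),

$$S(\tau_k)=|P_k'(0)|\le2Bk^2 .$$

So a step $[\tau_k,\tau_{k+1}]$ containing a point with $S\ge R/2$ has $k\ge N/(4B)$. On such a step, $f_\gamma\le8B^3$ by convexity. This gives item 3 and contradicts Lemma 4.5. Hence $k^2f_\gamma(x_k)\ge BN^2/2$ for some $k\le N$.

Finally, replace each $f_\gamma$ by $x\mapsto f_\gamma(3Nx)/(18N^2)$. This rescales the iterates and doubles the steplengths, so it preserves (1.3). The theorem follows from $B/36\ge N^\delta$. ∎

The hypothesis of a) holds for every descent method. It also holds for every nonmonotone search that stays in the initial level set. In particular, a) applies to the method of [1] with any choice of its constants.

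In Hilbert space, a single function serves for all horizons.

**Corollary 4.1.** There are a convex function $f$ on $\ell^2$, with a 1-Lipschitz gradient and minimum $f(0)=0$, and a starting point, such that every run satisfying (1.1)–(1.3) has

$$\limsup_{k\to\infty}k^{2-\delta/2}f(x_k)=\infty .$$

**Proof.** Let $\tilde f_j$ be the function of Theorem 4.1 b) for $N=2^j$. Sum $j^{-2}\tilde f_j(jx^{(j)})$ over all large $j$, in separate variables, and divide the $j$th starting point by $j$. Every summand is run with the same parameters. Hence

$$\max_{k\le2^j}k^{2-\delta/2}f(x_k)\ge j^{-2}2^{j\delta/2}\to\infty .\qquad∎$$

## 5. Remarks

The theorem is asymptotic, and its threshold on $N$ is far beyond numerical testing. The best value of $\delta$ is not determined here.

The test functions are convex but not strongly convex, and their solution sets are unbounded. We claim no bound in terms of a condition number.

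The sign condition (1.3) is what makes $m$ a positive measure. Runs with negative $\beta_k$, which the untruncated Liu-Storey and Polak-Ribière-Polyak formulas can produce, are not covered. Three-term methods are not covered either, and Nesterov's method shows that they cannot be.
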